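\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jc}{\mathbf{I}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf Attainable Families of Influence Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For i.i.d.\ observations and a real valued functional~$T$, we ask which
families of influence curves, one curve for each law in the model, belong to a
single estimator sequence. Two conditions are necessary in every dominated
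model: the family is of first Baire class, and it is a gradient of~$T$ on each
member of some countable closed cover of the model. They are also sufficient if
the model is a countable union of finite dimensional closed sets with
contiguous local alternatives. Among Borel models of densities bounded away
from zero and infinity, they are sufficient in no other case. In the same
class, all functionals with a Lipschitz gradient have asymptotically linear
estimators if and only if the density can be estimated at the
rate~$o(n^{-1/4})$. As applications, we determine all asymptotic variance
functions in one-parameter models, and we decide when the projections on the
tangent cones of a convex parameter set are the influence curves of an
estimator.

\noindent{\sl AMS/MSC classification}: 62F12, 62G20.
\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n$ be independent with common law~$P$, an unknown element of
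a model~$\cP$, and let $T\colon\cP\to\R$ be the functional of interest. An
estimator sequence $(S_n)$ is asymptotically linear at~$P$, with influence
curve $\eta_P\in L_2(P)$ of mean zero, if
\begin{equation}\label{e.al}
  \sqrt n\,\bigl(S_n-T(P)\bigr)=\sqrt n\,\ave_{i=1}^n\eta_P(x_i)+o_{P^n}(1).
\end{equation}
Efficiency theory selects the influence curve at one~$P$ at a time. It
considers paths $(P_s)_{s>0}$ in~$\cP$ with tangents $g\in L_2(P)$,
\begin{equation}\label{e.path}
  \sqrt{dP_s}=\bigl(1+\tfrac12sg\bigr)\sqrt{dP}+o(s)\qquad\text{as }s\downarrow0,
\end{equation}
and calls $\kappa_P$ a gradient of~$T$ at~$P$ if, along these paths,
$T(P_s)=T(P)+s\int\kappa_P\,g\,dP+o(s)$. The classical optimum is the
projection $\bar\kappa_P$ of~$\kappa_P$ on the closed linear span of the
tangents. If the tangents form a convex cone, Rieder~(2014; Theorem~3.1),
correcting Pfanzagl and Wefelmeyer~(1982), obtains optimal one-sided confidence
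limits from the projection $\tilde\kappa_P$ on the closed cone.

Rieder's estimator is specified by~\eqref{e.al} at the given~$P$. For the
passage from a whole family $\eta=(\eta_P)_{P\in\cP}$ to an estimator that does
not know~$P$, his Subsection~3.3.1 refers to the standard constructions. But
these are designed for gradients, and $\tilde\kappa_P$ is not a gradient unless
it equals~$\bar\kappa_P$. This leads to a question that precedes any
optimality theory. Call the family $\eta$ \emph{attainable} if one sequence
$(S_n)$ satisfies~\eqref{e.al} at every $P\in\cP$. Which families are
attainable?

The known results cover parts of this question. Klaassen~(1987) characterizes
a locally uniform version of~\eqref{e.al} by the existence of suitable
preliminary estimators; see also Schick~(1986) and Bickel et al.~(1993).
Van der Vaart~(1991) derives differentiability of~$T$ from the existence of a
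regular estimator, and the impossibility theorems of Hirano and Porter~(2012)
and Bei and Navjeevan~(2026) likewise restrict the behaviour under local
alternatives. Such restrictions exclude~$\tilde\kappa$ from the outset. In the
other direction, Ritov and Bickel~(1990) show by examples that a
differentiable functional need not be estimable at the rate~$n^{-1/2}$, and
they attain the information bound in certain unions of smooth parametric
models. In Gaussian shift models, the smoothness of~$T$ needed for efficient
estimation has been related to Kolmogorov widths and to effective dimension by
Ibragimov et al.~(1986), Nemirovski~(2000), and Koltchinskii and
Zhilova~(2021).

We impose no regularity on the estimators, and no condition on~$T$.
Theorem~\ref{t.main} shows that an attainable family is of first Baire class
and is a \emph{composite gradient} of~$T$. It also shows that these two
conditions are sufficient in countable unions of finite dimensional models with
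contiguous local alternatives. Dimension is meant in the metric sense, so no
parametrization is needed.

Theorem~\ref{t.models} shows that the restriction on the dimension is the
right one. Among Borel models of densities bounded away from zero and infinity,
either the model is a countable union of finite dimensional sets, or some
continuously differentiable functional has no $\sqrt n$-consistent estimator.
This delimits the models in which the phenomenon of Ritov and Bickel occurs.
The theorem treats H\"older continuous gradients as well. For Lipschitz
gradients it says that the familiar requirement of a preliminary estimator with
error $o(n^{-1/4})$ is necessary, in every such model, if all functionals of
the class are to be estimated. For an individual functional on a model that is
not a countable union of finite dimensional sets, we have no complete criterion.

Section~\ref{s.appl} contains two applications. The first concerns Fisher's
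inequality $v(\theta)\ge1/I_\theta$ for the variance of an asymptotically
normal estimator of a real parameter. The exceptional set is Lebesgue null by
Le~Cam~(1953) and Bahadur~(1964), and countable by Vovk~(2009). We show that
the functions~$v$ which occur are precisely those of first Baire class whose
exceptional set is scattered (Theorem~\ref{t.fisher}). The second application
returns to cones. The family $\tilde\kappa$ is attainable over every
semialgebraic convex parameter set. It is not attainable over certain convex
sets in the plane, nor in the nonparametric model of positive asymmetry.

Several tools are borrowed. Composite derivatives of real functions are due to
O'Malley and Weil~(1984). Baire classes and category arguments were used for
consistency questions by Le~Cam and Schwartz~(1960) and Putter and van
Zwet~(1996). Our estimators combine Hodges' device with the split-sample
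one-step construction of Schick and Klaassen and with the test estimators of
Le~Cam~(1973) and Birg\'e~(2006). Bump functions with suitably chosen signs
appear in the lower bounds of Nemirovski~(2000).

\paragraph{Notation}
The sample $\sigma$-field is countably generated, and $\cP$ is dominated by a
probability~$\mu$. The densities of $P,Q$ are $p,q$. We write $Pf=\int f\,dP$,
and $\|\cdot\|$, $\|\cdot\|_P$ for the norms of $L_2(\mu)$, $L_2(P)$.
Topological notions in~$\cP$ refer to the Hellinger distance
$h(P,Q)=\|\sqrt p-\sqrt q\,\|$, under which $\cP$ is separable. The map
$P\mapsto P^n$ is continuous for the $L_1$-norm~$\|\cdot\|_1$. A \emph{closed
cover} is a sequence of relatively closed sets with union~$\cP$. A real
function is of \emph{first class} if it is a pointwise limit of continuous
functions. We fix bounded functions $e_1=0,e_2,\ldots$ that are dense in every
$L_2(P)$, for example the rational step functions on a countable generating
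algebra. For bounded~$f$ we shall use
\begin{gather}
  Qf-Pf=2\int f\sqrt p\,(\sqrt q-\sqrt p\,)\,d\mu
        +\int f\,(\sqrt q-\sqrt p\,)^2\,d\mu, \label{e.mean}\\
  \bigl|\,\|f\|_Q-\|f\|_P\bigr|\le\|f\|_\infty\,h(P,Q). \label{e.norm}
\end{gather}

\section{Attainability}

\subsection{Definition of the Conditions}

\paragraph{Tame Sequences}
A sequence $Q_j\to P$ with $Q_j\ne P$ is called \emph{tame} if
\begin{equation}\label{e.tame}
  \lim_{M\to\infty}\ \limsup_{j}\ \frac{Q_j(q_j>Mp)}{h^2(Q_j,P)}=0.
\end{equation}
A set $F\subset\cP$ is tame if every such sequence in~$F$, with limit in~$F$,
is tame.

This is the contiguity condition of Oosterhoff and van Zwet~(1979). Indeed, for
$M\ge1$ and $h=h(P,Q)$ we have
$\int_{q\le Mp}q^2/p\,d\mu\le1+\int_{q\le Mp}(q-p)^2/p\,d\mu\le1+4Mh^2$.
By Cauchy--Schwarz, every event~$B$ therefore satisfies
\begin{equation}\label{e.contig}
  Q^n(B)\le n\,Q(q>Mp)+e^{2Mnh^2}P^n(B)^{1/2}.
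\end{equation}
Hence, for a tame sequence, $(Q_j^{n_j})$ is contiguous to $(P^{n_j})$ whenever
$n_jh^2(Q_j,P)$ is bounded.

On $\{q>4p\}$, both $p$ and $q/4$ are at most $(\sqrt q-\sqrt p\,)^2$. Along a
path~\eqref{e.path} this gives first $P(p_s>4p)\to0$ and then
$P_s(p_s>4p)=o(s^2)$. So paths with $g\ne0$ approach~$P$ tamely.

\paragraph{Composite Gradients}
Given $T$ and a family $\eta$ of functions $\eta_P\in L_2(P)$ with
$P\eta_P=0$, put
\[
  \Delta_P(Q)=T(Q)-T(P)-2\int\eta_P\sqrt p\,(\sqrt q-\sqrt p\,)\,d\mu .
\]
We call $\eta$ a \emph{composite gradient} of~$T$ if there is a closed cover
$(F_k)$ such that, for every~$k$, every $P\in F_k$, and every tame sequence
$Q_j\to P$ in~$F_k$,
\begin{equation}\label{e.comp}
  \Delta_P(Q_j)=o\bigl(h(Q_j,P)\bigr).
\end{equation}
By~\eqref{e.mean}, every bounded~$f$ satisfies, with $h=h(P,Q)$,
\begin{equation}\label{e.rem}
  \bigl|T(Q)-T(P)-(Qf-Pf)-\Delta_P(Q)\bigr|
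  \le2\|f-\eta_P\|_P\,h+\|f\|_\infty h^2 .
\end{equation}

\paragraph{Families of First Class}
We say that $\eta$ is of \emph{first class} if $P\mapsto\|\eta_P-f\|_P$ is of
first class for every bounded measurable~$f$. This is so if
$P\mapsto\eta_P\sqrt p$ is a pointwise limit of continuous maps
into~$L_2(\mu)$.

\paragraph{Dimension}
For a nonempty set~$A$ of probabilities, let $N(A,r)$ be the supremum of the
sizes of its finite subsets with all mutual distances in the open interval
$(r,5r)$. For $0\le\beta\le1$ put
\[
  D_\beta(A)=\sup_{r>0}\ r^{2\beta}\log N(A,r).
\]
This number is the same for $A$ and its closure. The set $A$ is \emph{finite
dimensional}, in the sense of Le~Cam~(1973), if $D_0(A)<\infty$.

\begin{Exa}\label{x.par}
Let $\Theta\subset\R^d$ be $\sigma$-compact. Suppose that
$\theta\mapsto\sqrt{p_\theta}\in L_2(\mu)$ is differentiable at every
$\theta\in\Theta$, with derivative $\frac12\Lambda_\theta\sqrt{p_\theta}$ and
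nonsingular information $I_\theta=P_\theta\Lambda_\theta\Lambda_\theta'$. Let
$\Theta_k$ consist of those $\theta$ for which
$|\zeta-\theta|/k\le h(P_\zeta,P_\theta)\le k|\zeta-\theta|$ whenever
$\zeta\in\Theta$ and $|\zeta-\theta|<1/k$. These sets are closed in~$\Theta$
and cover it. Cut $\Theta_k$ into countably many compact sets of diameter less
than~$1/k$. On each of them the parametrization is bi-Lipschitz, so the image
is compact and finite dimensional. The image is tame by the argument given for
paths. Thus any countable union of such models, with no bound on~$d$, has a
closed cover by tame finite dimensional sets.
\end{Exa}

\subsection{Characterization of Attainable Families}

\begin{Thm}\label{t.main}
Let $T\colon\cP\to\R$ be any functional, and $\eta$ any family of functions
$\eta_P\in L_2(P)$ of mean zero.

{\rm(a)} If $\eta$ is attainable, then it is a composite gradient of~$T$ and of
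first class.

{\rm(b)} The converse holds if $\cP$ has a closed cover by tame finite
dimensional sets. More generally, it holds if $\cP$ has a closed cover by tame
sets and there are estimators $\hat P_n$ such that
\begin{equation}\label{e.rootn}
  h(\hat P_n,P)=O_{P^n}(n^{-1/2})\qquad\text{for every }P\in\cP.
\end{equation}
\end{Thm}

\begin{proof}
(a) That $\eta$ is a composite gradient is contained in
Proposition~\ref{p.cover} below. For bounded~$f$, the functions
\[
  c_n(P)=\Bigl|\int\exp\bigl\{\mathrm{i}\sqrt n\,
         \bigl(S_n-\ave_1^nf(x_i)\bigr)\bigr\}\,dP^n\Bigr|
\]
are continuous on~$\cP$. The modulus is not affected by centering,
so~\eqref{e.al} gives $c_n(P)\to\exp\{-\frac12\Var_P(\eta_P-f)\}$. Hence
\[
  \|\eta_P-f\|_P^2=\lim\nolimits_n\bigl\{(Pf)^2-2\log\bigl(c_n(P)+1/n\bigr)\bigr\},
\]
and $\eta$ is of first class.

(b) By Lemma~\ref{l.est}(a), the first hypothesis implies the second. So
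assume~\eqref{e.rootn}. As explained in Subsection~\ref{ss.sel}, we may let
$\hat P_n$ take only countably many values. The quantities $\hat Q$ and
$\hat f$ constructed next are functions of~$\hat P_n$, hence measurable.

\emph{A preliminary estimator.} Intersect the members of the tame cover with
those of the cover in~\eqref{e.comp}. On each resulting set~$F$ we have
$\Delta_P(Q)=o(h(Q,P))$ as $Q\to P$ within~$F$. Lemma~\ref{l.sel}, applied to
this cover, yields $\hat Q\in\cP$ such that, for every~$P$,
\begin{equation}\label{e.Qhat}
  h(\hat Q,P)=O_{P^n}(n^{-1/2}),\qquad \Delta_P(\hat Q)=o_{P^n}(n^{-1/2}).
\end{equation}

\emph{An estimator of the influence curve.} Fix $l\ge1$. The sets
$\{P:\|\eta_P-e_i\|_P<2^{-l}\}$, $i\ge1$, cover~$\cP$. They are $F_\sigma$,
since $\eta$ is of first class. So there is a closed cover, with one of
the~$e_i$ attached to each member, such that $\|\eta_P-e_i\|_P<2^{-l}$ on that
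member. Let $\hat f_l$ be the function attached to the member selected by
Lemma~\ref{l.sel}. With $P^n$-probability tending to one, $\hat f_l$ equals a
fixed bounded function $f_{l,P}$ with $\|\eta_P-f_{l,P}\|_P<2^{-l}$.

Let $\hat l$ be the largest $l\le n$ such that
\[
  \|\hat f_j\|_\infty\le n^{1/4}\quad(1\le j\le l),\qquad
  \|\hat f_j-\hat f_{j-1}\|_{\hat P_n}\le4\cdot2^{-j}\quad(2\le j\le l).
\]
Put $\hat f=\hat f_{\hat l}$, or $\hat f=0$ if there is no such~$l$. Since
$\|f_{j,P}-f_{j-1,P}\|_P<3\cdot2^{-j}$, inequality~\eqref{e.norm} shows for
each fixed~$j$ that, with probability tending to one, $\hat l\ge j$ and
$\hat f_j=f_{j,P}$. On this event
$\|\hat f-\hat f_j\|_{\hat P_n}\le4\cdot2^{-j}$, and by~\eqref{e.norm} again,
\[
  \|\hat f-\eta_P\|_P\le5\cdot2^{-j}+2n^{1/4}h(\hat P_n,P).
\]
As $j$ is arbitrary, we obtain, for every~$P$,
\begin{equation}\label{e.fhat}
  \|\hat f-\eta_P\|_P=o_{P^n}(1),\qquad\|\hat f\|_\infty\le n^{1/4}.
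\end{equation}

\emph{The correction step.} Compute $\hat Q$ and $\hat f$ from one half of the
sample, let $\ave$ denote the average over the other half, and put
\begin{equation}\label{e.onestep}
  S'=T(\hat Q)+\ave\hat f(x_i)-\hat Q\hat f .
\end{equation}
Then
\begin{equation}\label{e.decomp}
  S'-T(P)=\bigl\{\ave\hat f(x_i)-P\hat f\,\bigr\}
          +\bigl\{T(\hat Q)-T(P)-(\hat Q\hat f-P\hat f\,)\bigr\}.
\end{equation}
The second term is $o_{P^n}(n^{-1/2})$ by \eqref{e.rem}, \eqref{e.Qhat},
and~\eqref{e.fhat}. The first equals $\ave\eta_P(x_i)+o_{P^n}(n^{-1/2})$,
by~\eqref{e.fhat} and Chebyshev's inequality given the first half. Define $S''$
with the halves interchanged. The mean of $S'$ and~$S''$
satisfies~\eqref{e.al} at every~$P$.
\end{proof}

\begin{Rem}
Tameness cannot be omitted from~(b). The model of the uniform laws on
$[\theta,\theta+1]$ satisfies~\eqref{e.rootn} but contains no tame sequence, so
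that~\eqref{e.comp} is void there.
\end{Rem}

\subsection{\boldmath Regularity Implied by $\sqrt n$-Consistency}

Call $(S_n)$ \emph{$\sqrt n$-consistent} if $\sqrt n\,(S_n-T(P))$ is tight
under $(P^n)$ for every $P\in\cP$. No uniformity in~$P$ is required.

\begin{Prop}\label{p.cover}
Let $(S_n)$ be $\sqrt n$-consistent, and put
\begin{equation}\label{e.Fk}
  F_k=\bigl\{Q\in\cP:\ Q^n\{\sqrt n\,|S_n-T(Q)|\le k\}\ge\tfrac34
      \ \text{ for all }n\bigr\}.
\end{equation}

{\rm(a)} The sets $F_k$ form a closed cover. If \eqref{e.al} holds at some
$P\in F_k$, then \eqref{e.comp} holds for every tame sequence $Q_j\to P$
in~$F_k$.

{\rm(b)} If $\cP$ is complete, there is a dense open set $U\subset\cP$ with the
following property. If \eqref{e.al} holds at $P\in U$, then
$T(P_s)=T(P)+s\int\eta_P\,g\,dP+o(s)$ along every path~\eqref{e.path} with
$g\ne0$.
\end{Prop}

\begin{proof}
(a) By tightness, the $F_k$ cover~$\cP$. Let $Q_j\in F_k$ converge to
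$P\in F_{k'}$. For fixed~$n$, the event $\{\sqrt n\,|S_n-T(Q_j)|\le k\}$ has
$P^n$-probability at least $\frac34-o(1)$ as $j\to\infty$. So it eventually
meets $\{\sqrt n\,|S_n-T(P)|\le k'\}$, and
$\limsup_j|T(Q_j)-T(P)|\le(k+k')/\sqrt n$. As $n$ is arbitrary,
$T(Q_j)\to T(P)$. It follows that
$P^n\{\sqrt n\,|S_n-T(P)|\le k+\eps\}\ge\frac34$ for all $n$ and $\eps>0$.
Thus $P\in F_k$, and $F_k$ is closed.

Now assume~\eqref{e.al} at~$P$, and let $Q_j\to P$ be tame in~$F_k$. Fix $t>0$
and put $n=n_j=\lceil t^2/h^2(Q_j,P)\rceil$. Let $f$ be $\eta_P$ truncated at
$\pm n^{1/4}$. Since $\|f-\eta_P\|_P\to0$, expansion~\eqref{e.al} holds with
$f-Pf$ in the place of~$\eta_P$. By~\eqref{e.contig} its remainder also tends
to zero under~$Q_j^n$. Together with~\eqref{e.rem} this gives
\[
  \sqrt n\,\Delta_P(Q_j)=\sqrt n\,\bigl(\ave_1^nf(x_i)-Q_jf\bigr)
     -\sqrt n\,\bigl(S_n-T(Q_j)\bigr)+o_{Q_j^n}(1).
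\]
By~\eqref{e.norm}, eventually $\|f\|_{Q_j}\le\|\eta_P\|_P+1$. So the first term
on the right has modulus at most $2\|\eta_P\|_P+2$, with $Q_j^n$-probability at
least~$\frac34$. The second has modulus at most~$k$, with probability at
least~$\frac34$. The left side is not random. Therefore
\[
  \limsup_j\frac{|\Delta_P(Q_j)|}{h(Q_j,P)}\le\frac{k+2\|\eta_P\|_P+2}{t},
\]
and we let $t\to\infty$.

(b) Let $U$ be the union of the interiors of the~$F_k$. It is dense by Baire's
theorem, and (a) applies to the paths.
\end{proof}

\section{Models in Which Differentiability Suffices}

\subsection{Smooth Functionals}

In this section, every density in~$\cP$ is bounded away from zero and
infinity, by constants that may depend on the density. Thus the sets
\[
  \cP_b=\{P\in\cP:\ 1/b\le p\le b\},\qquad b=1,2,\ldots,
\]
form a closed cover. They are tame, since $q\le b^2p$ on~$\cP_b$. For densities
between $1/b$ and~$b$,
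\begin{equation}\label{e.equiv}
  2b^{-1/2}\,h(P,Q)\le\|p-q\|\le2b^{1/2}\,h(P,Q).
\end{equation}
We also assume that $\{\sqrt p:P\in\cP\}$ is a Borel, or merely an analytic,
subset of~$L_2(\mu)$. Otherwise the model is arbitrary.

Consider functionals $T(P)=\Psi(p)$, where $\Psi\colon L_2(\mu)\to\R$ is
Fr\'echet differentiable. Write $T\in C^1$ if $\nabla\Psi$ is continuous. For
$0<\beta\le1$, write $T\in C^{1,\beta}$ if
$\|\nabla\Psi(u)-\nabla\Psi(u')\|\le\text{const}\cdot\|u-u'\|^\beta$. The
associated influence curves are
\[
  \kappa_P=\nabla\Psi(p)-P\,\nabla\Psi(p).
\]
For example, $\int p^2\,d\mu$ belongs to~$C^{1,1}$.

\subsection{Necessary and Sufficient Conditions on the Model}

\begin{Thm}\label{t.models}
{\rm(a)} The following statements are equivalent.
\begin{enumerate}\itemsep0pt
\item[\rm(i)] $\cP$ is a countable union of finite dimensional sets.
\item[\rm(ii)] Some $(\hat P_n)$ satisfies $h(\hat P_n,P)=O_{P^n}(n^{-1/2})$
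  for every $P\in\cP$.
\item[\rm(iii)] For every functional, every composite gradient of first class
  is attainable.
\item[\rm(iv)] Every $T\in C^1$ has a $\sqrt n$-consistent estimator.
\end{enumerate}
{\rm(b)} For $0<\beta\le1$, the following statements are equivalent.
\begin{enumerate}\itemsep0pt
\item[\rm(i)] For every $\eps>0$, $\cP$ is a countable union of sets~$A$ with
  $D_\beta(A)\le\eps$.
\item[\rm(ii)] Some $(\hat P_n)$ satisfies
  $h(\hat P_n,P)=o_{P^n}(n^{-1/(2+2\beta)})$ for every $P\in\cP$.
\item[\rm(iii)] For every $T\in C^{1,\beta}$, the family $\kappa$ is
  attainable.
\item[\rm(iv)] For every $T\in C^{1,\beta}$, some family of influence curves is
  attainable.
\end{enumerate}
\end{Thm}

\begin{proof}
In both parts, (i) implies~(ii) by Lemma~\ref{l.est}.

In part~(a), (ii) implies~(iii) by Theorem~\ref{t.main}(b). To deduce~(iv), let
$T\in C^1$. Within~$\cP_b$ we have $T(Q)-T(P)=\int\kappa_P(q-p)\,d\mu+o(h)$,
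where $h=h(P,Q)$. Moreover, for every~$M$,
\[
  \int|\kappa_P|\,(\sqrt q-\sqrt p\,)^2\,d\mu
  \le Mh^2+\sqrt b\,h\,\bigl\|\kappa_P\,\Jc(|\kappa_P|>M)\bigr\| .
\]
So~\eqref{e.mean}, which remains valid for $f=\kappa_P$, shows that $\kappa$ is
a composite gradient. For bounded~$f$, the function $\|\kappa_P-f\|_P$ is
continuous on each of the increasing closed sets~$\cP_b$. By Tietze's extension
theorem it is of first class. Thus (iii) implies~(iv).

In part~(b), assume~(ii). Lemma~\ref{l.sel} for the cover $(\cP_b)$,
with~\eqref{e.equiv}, yields $\hat Q$ such that
$\|\hat q-p\|^{1+\beta}=o_{P^n}(n^{-1/2})$. Use~\eqref{e.onestep} with
$\hat f=\nabla\Psi(\hat q)$. By Taylor's formula, the second term
of~\eqref{e.decomp} is $O(\|\hat q-p\|^{1+\beta})$. Also
$\|\hat f-\nabla\Psi(p)\|_P\to0$ in probability. So (iii) follows as in the
proof of Theorem~\ref{t.main}, and (iii) trivially implies~(iv).

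It remains to show that (iv) fails if (i) does. We treat both parts together,
with $\beta=0$ standing for part~(a).

\smallskip
\emph{Step 1: A set that is large everywhere.} If $\beta=0$, call $A$ small if
$D_0(A)<\infty$. If $\beta>0$, fix an $\eps$ for which (i) fails, and call $A$
small if $D_\beta(A)\le\eps$. Some $\cP_b$ cannot be covered by countably many
small sets. We use the theorem of Solecki~(1994): given a family of closed
subsets of a Polish space, an analytic set that cannot be covered by countably
many of them contains a $G_\delta$ set that cannot be so covered. Since
closures of small sets are small, it applies to~$\cP_b$. From the resulting
$G_\delta$ set remove all its relatively open subsets that can be so covered.
By separability, their union can be so covered too. What is left is a nonempty
$G_\delta$ set $K\subset\cP_b$ of which no nonempty relatively open subset is
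small.

From now on we identify laws with densities. By~\eqref{e.equiv}, we may write
$K=\bigcap_{l\ge1}O_l$ with open sets $O_l\subset L_2(\mu)$.

\smallskip
\emph{Step 2: A tree of balls.} For each $l\ge1$ we construct finitely many
disjoint closed balls in $L_2(\mu)$, called generation~$l$. They have centers
in~$K$ and radii at most~$1/l$, and they lie in~$O_l$. Generation~$1$ is any
single such ball.

Let $B$ belong to generation~$l$. Every neighborhood of its center contains
laws $P_1,\ldots,P_N\in K$, $N\ge10^4$, with mutual Hellinger distances in some
interval $(r,5r)$, such that the following holds with the number~$a$ indicated:
\begin{equation}\label{e.config}
\begin{aligned}
 \beta=0:&\quad a=r/l, &&\log N\ge l^4;\\
 \beta>0:&\quad a=r^{1+\beta}, &&\log N\ge\tfrac12\eps r^{-2\beta},\quad
          |P_ie_j-P_1e_j|\le a/8\quad(i\le N,\ j\le l).
\end{aligned}
\end{equation}
For $\beta=0$ this is immediate from Step~1. For $\beta>0$, Step~1 provides
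more than $\exp(\eps r^{-2\beta})$ such laws, with $r$ less than the diameter
of the neighborhood. Sort the vectors $(P_ie_j)_{j\le l}$ into cubes of
side~$a/8$. The number of cubes is polynomial in~$1/r$, so for a small
neighborhood one cube contains enough of them.

By shrinking the neighborhood we arrange three more things. First, with
$\rho=r/\sqrt b$, the closed balls of radius~$\rho$ about the~$p_i$ lie in~$B$.
They are disjoint by~\eqref{e.equiv}. Second, if $l>1$, then $a$ is at most one
fifth of the corresponding number for the parent of~$B$. Third,
\[
  n:=\Bigl\lfloor\frac{\log N}{200\,b^2r^2}\Bigr\rfloor\ge l .
\]
Then $\sqrt n\ge\sqrt{\log N}/(20br)$, and so
\begin{equation}\label{e.ampl}
  \sqrt n\,a\ge\frac{l}{20b}\quad(\beta=0),\qquad
  \sqrt n\,a\ge\frac{\sqrt\eps}{30b}\quad(\beta>0).
\end{equation}
By~\eqref{e.equiv}, $\int p_i^2/p_1\,d\mu\le1+100b^2r^2$. For independent
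random signs~$\sigma_i$, Cauchy--Schwarz under~$P_1^n$ gives
\[
  \mathrm{E}\,\Bigl\|\frac1N\sum_i\sigma_iP_i^n\Bigr\|_1^2
  \le\frac1{N^2}\sum_i\Bigl(\int\frac{p_i^2}{p_1}\,d\mu\Bigr)^{n}
  \le\frac{\exp(100b^2r^2n)}{N}\le N^{-1/2}.
\]
So we can fix signs such that
\begin{equation}\label{e.signs}
  \Bigl\|\frac1N\sum_i\sigma_iP_i^n\Bigr\|_1\le\frac1{10}.
\end{equation}
The children of~$B$ are closed balls $B_i\subset O_{l+1}$ about the~$p_i$, of
radius at most $\min\{\rho/2,1/(l+1)\}$. We take them so small that
\begin{equation}\label{e.child}
  \|Q^n-P_i^n\|_1\le\tfrac1{10},\qquad|Qe_j-P_ie_j|\le a/8
  \qquad(Q\in K\cap B_i,\ j\le l).
\end{equation}
Let $C$ be the set of points that lie in a ball of every generation. It is
compact, it meets every ball of the tree, and $C\subset\bigcap_lO_l=K$.

\smallskip
\emph{Step 3: The functional.} Fix a smooth $\psi\colon[0,\infty)\to[0,1]$ that
equals~$1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. With the quantities
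attached to~$B$ in Step~2, put
\[
  \Psi_B(u)=a\sum_{i=1}^N\sigma_i\,\psi\bigl(\|u-p_i\|^2/\rho^2\bigr),
  \qquad\Psi=\sum_B\Psi_B .
\]
At each point at most one bump per generation is nonzero, and the
amplitudes~$a$ decrease geometrically. So the series converges uniformly.

The gradient of a single bump has norm at most $ca/\rho$ and Lipschitz constant
at most $ca/\rho^2$, where $c$ depends only on~$\psi$. It vanishes outside the
shell $\rho/\sqrt2<\|u-p_i\|<\rho$. All shells of the tree are disjoint, and
$a/\rho\to0$ uniformly as the generation grows. Hence the series of gradients
converges uniformly, and $T(P)=\Psi(p)$ belongs to~$C^1$. If $\beta>0$, the
gradient of each bump is $\beta$-H\"older with constant at most
$2ca/\rho^{1+\beta}\le2cb$. At two given points, at most two of these gradients
are nonzero. Thus $T\in C^{1,\beta}$.

On a ball~$B$, the terms belonging to its ancestors are constant. The terms
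belonging to its proper descendants add up to at most $a/4$ in modulus. All
other terms except $\Psi_B$ vanish on~$B$, and $\Psi_B=a\sigma_i$ on~$B_i$. Let
$j\le l$ if $\beta>0$, and let $j=1$ if $\beta=0$; recall that $e_1=0$. By
\eqref{e.config} and~\eqref{e.child} there is a constant~$c_{B,j}$ such that
\begin{equation}\label{e.values}
  \bigl|T(Q)-Qe_j-c_{B,j}-a\sigma_i\bigr|\le a/2
  \qquad(Q\in C\cap B_i,\ i\le N).
\end{equation}

\smallskip
\emph{Step 4: No estimator exists.} Suppose $(S_n)$ is an estimator of~$T$ as
required in~(iv). Let $E_{j,k}$ be the set of all $Q\in C$ such that
\[
  Q^m\bigl\{\sqrt m\,\bigl|S_m-\ave_1^me_j(x_i)-T(Q)+Qe_j\bigr|\le\delta\bigr\}
  \ge\tfrac34\qquad\text{for all }m\ge k.
\]
If $\beta=0$, we take only $j=1$, and $\delta=k$. These sets cover~$C$ by
tightness. If $\beta>0$, we take all~$j$, and $\delta=\sqrt\eps/(100b)$. These
sets cover~$C$ by~\eqref{e.al}, because $\|\eta_Q-e_j\|_Q\le\delta/3$ for
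some~$j$. The sets are closed, since $T(Q)$ and $Qe_j$ are continuous on~$C$.

By Baire's theorem, some $E_{j,k}$ has nonempty interior in~$C$. So it contains
$C\cap B$ for balls~$B$ of arbitrarily high generation~$l$. Choose one with
$l\ge\max\{j,k\}$ and $\sqrt n\,a/2>\delta$, which is possible
by~\eqref{e.ampl}. Pick $Q_i\in C\cap B_i$, and put
\[
  \hat\sigma=\sign\bigl(S_n-\ave_1^ne_j-c_{B,j}\bigr).
\]
By~\eqref{e.values}, $Q_i^n(\hat\sigma=\sigma_i)\ge\frac34$ for every~$i$. With
\eqref{e.signs} and~\eqref{e.child} we obtain the contradiction
\[
  \frac12\le\frac1N\sum_i\sigma_i\int\hat\sigma\,dQ_i^n
  \le\frac1{10}+\frac1{10}. \qedhere
\]
\end{proof}

\begin{Exa}
The criterion separates models with the same minimax rate. Let $\mu$ be uniform
on the circle, let $\beta>0$, and put $s=1/(2\beta)$. As before, we consider
only densities bounded away from zero and infinity.

The densities in the Sobolev space $W_2^s$ satisfy~(b)(i). Indeed, a Sobolev
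ball of radius~$\delta$ has $L_2$-entropy $O((\delta/r)^{1/s})$ at scale~$r$.
Its intersection with~$\cP_b$ therefore has $D_\beta=O(\delta^{2\beta})$, and
countably many such balls cover the space.

The densities in the H\"older--Zygmund space of the same order do not. They
include, for small $c>0$, the compact set of all
$1+c\sum_{j,k}\pm2^{-j(s+1/2)}\psi_{jk}$, where the $\psi_{jk}$ are smooth
periodic orthonormal wavelets. Every nonempty open part of this set allows free
choice of the $2^j$ signs at each sufficiently high level~$j$. By the
Varshamov--Gilbert bound, its $D_\beta$ exceeds a fixed positive constant.
Baire's theorem rules out~(b)(i).

So all functionals in $C^{1,\beta}$ have asymptotically linear estimators in
the first model, but not in the second.
\end{Exa}

\section{Superefficiency and Tangent Cones}\label{s.appl}

\subsection{Asymptotic Variance Functions}

Consider a model as in Example~\ref{x.par}, where $\Theta$ is an open interval
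and $\theta\mapsto P_\theta$ is a homeomorphism onto~$\cP$. We admit randomized
estimators, by adjoining an independent standard normal~$y_i$ to each~$x_i$.
This changes neither $h$ nor~$I_\theta$.

A set is \emph{scattered} if each of its nonempty subsets has an isolated
point. The scattered subsets of the line are exactly the countable $G_\delta$
sets; see Kuratowski~(1966).

\begin{Thm}\label{t.fisher}
Let $v\colon\Theta\to[0,\infty)$. There is an estimator sequence such that
\begin{equation}\label{e.an}
  \sqrt n\,(S_n-\theta)\longrightarrow\cN\bigl(0,v(\theta)\bigr)
  \quad\text{in law under }P_\theta^n,\text{ for every }\theta\in\Theta,
\end{equation}
if and only if $v$ is of first class and $E=\{\theta:v(\theta)<1/I_\theta\}$ is
scattered.
\end{Thm}

\begin{proof}
Assume~\eqref{e.an}. Then $e^{-v(\theta)/2}$ is the limit of the continuous
functions $|\int e^{\mathrm{i}\sqrt nS_n}\,dP_\theta^n|$, so $v$ is of first
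class.

Regard the closed sets~\eqref{e.Fk} as subsets of~$\Theta$. We claim that every
$\theta\in E\cap F_k$ is isolated in~$F_k$. Otherwise $\theta_j\to\theta$
in~$F_k$, say with $\theta_j>\theta$. Choose $\sigma>0$ with
$v(\theta)<\sigma^2<1/I_\theta$. Fix $t>k$ and put
$n=\lceil t^2/(\theta_j-\theta)^2\rceil$. The test that rejects~$\theta$ if
$\sqrt n\,(S_n-\theta)\ge t-k$ has power at least $\frac34$ at~$\theta_j$. Its
asymptotic size is at most $\Phi(-(t-k)/\sigma)$, where $\Phi$ is the standard
normal distribution function. Local asymptotic normality (van der Vaart, 1998;
Theorem~7.2) and the Neyman--Pearson lemma give
\[
  \tfrac34\le\Phi\bigl(t\sqrt{I_\theta}-(t-k)/\sigma\bigr).
\]
This is false for large~$t$, which proves the claim.

Now let $A\subset E$ be nonempty. By Baire's theorem, some $F_k$ contains a
nonempty relatively open part of the closure of~$A$ in~$\Theta$. This part
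contains a point of~$A$. That point is isolated in~$F_k$, hence in~$A$. So $E$
is scattered.

Conversely, put
\[
  \eta_\theta(x,y)=\min\bigl\{1,\sqrt{v(\theta)I_\theta}\,\bigr\}\,
    \frac{\Lambda_\theta(x)}{I_\theta}
    +\sqrt{\bigl(v(\theta)-1/I_\theta\bigr)_+}\;y .
\]
This function has variance~$v(\theta)$. Being a derivative,
$\theta\mapsto\Lambda_\theta\sqrt{p_\theta}$ is a pointwise limit of continuous
maps. So $I_\theta$ is of first class, and hence so is~$\eta$. As $E$ is a
countable $G_\delta$ set, $\Theta$ has a closed cover consisting of the
singletons of~$E$ and of subsets of $\Theta\setminus E$.
Condition~\eqref{e.comp} is void on the former. It holds on the latter, where
$\eta_\theta\Lambda_\theta$ has expectation~$1$. Theorem~\ref{t.main}(b)
applies.
\end{proof}

\begin{Rem}
An estimator that is asymptotically normal everywhere can thus beat Fisher's
bound on any closed countable set. It cannot do so at all rational points of an
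interval, however small the gains are taken.
\end{Rem}

\subsection{Projections on Tangent Cones}

Consider a model as in Example~\ref{x.par}, where $\Theta\subset\R^d$ is closed
and convex, $\theta\mapsto P_\theta$ is a homeomorphism onto~$\cP$, and
$\theta\mapsto\Lambda_\theta\sqrt{p_\theta}$ is continuous. Let
$T(P_\theta)=a'\theta$ for some $a\in\R^d$, so that
$a'I_\theta^{-1}\Lambda_\theta$ is a gradient. The closed tangent cone is
$\{t'\Lambda_\theta:t\in C_\theta\}$, where $C_\theta$ is the closure of
$\bigcup_jj(\Theta-\theta)$. The projection of the gradient on this cone is
\[
  \tilde\kappa_\theta=t_\theta'\Lambda_\theta,\qquad
  t_\theta=\arg\min\{t'I_\theta t-2a't:\ t\in C_\theta\}.
\]
The residual $\nu_\theta=I_\theta t_\theta-a$ satisfies $\nu_\theta't\ge0$ for
all $t\in C_\theta$.

\begin{Prop}\label{p.cone}
The family $\tilde\kappa$ is attainable if and only if $\Theta$ has a closed
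cover $(F_k)$ such that, for every $k$ and every $\theta\in F_k$,
\begin{equation}\label{e.cone}
  \nu_\theta'(\zeta-\theta)=o(|\zeta-\theta|)\qquad
  \text{as }\zeta\to\theta\text{ in }F_k.
\end{equation}
This is the case if $\Theta$ is a countable union of $C^1$ submanifolds
of~$\R^d$, of any dimensions, and in particular if $\Theta$ is polyhedral or
semialgebraic.
\end{Prop}

\begin{proof}
By strong convexity, the minimizer of $t'I_\theta t-2a't$ over
$j(\Theta-\theta)$ is continuous in~$\theta$ and converges to~$t_\theta$ as
$j\to\infty$. So $\tilde\kappa$ is always of first class. Moreover,
$\Delta_{P_\theta}(P_\zeta)=-\nu_\theta'(\zeta-\theta)+o(|\zeta-\theta|)$, and
the model is tame. The criterion now follows from Theorem~\ref{t.main}.

If $\theta$ lies on a $C^1$ submanifold contained in~$\Theta$, the tangent
space of that manifold is a linear subspace of~$C_\theta$. It is therefore
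orthogonal to~$\nu_\theta$, which gives~\eqref{e.cone} along the manifold. Each
manifold is a countable union of compact sets.
\end{proof}

\begin{Exa}
The two conditions of Theorem~\ref{t.main} are independent, and each can fail
for a family that the local theory recommends. Let $P_\theta$ be bivariate
normal with mean~$\theta$ and identity covariance, and let
$T(P_\theta)=\theta_2$. Let $\varphi$ be concave on~$\R$, with one-sided
derivatives in $(0,1]$ and a kink at every rational point. Denote its graph
by~$\Gamma$.

(a) Take $\Theta=\{\theta_2\le\varphi(\theta_1)\}$. Then $\tilde\kappa$ is of
first class, but not attainable. By Baire's theorem, some member of any closed
cover contains an open arc of~$\Gamma$, and hence a kink~$\theta$. The two half
tangents at~$\theta$ span~$\R^2$, so \eqref{e.cone} would force
$\nu_\theta=0$. But $a=(0,1)'$ does not belong to~$C_\theta$.

(b) Take $\Theta=\Gamma$. The canonical gradient $\bar\kappa$ is a composite
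gradient, with the cover consisting of $\Gamma$ alone. Its squared norm is~$1$
at the kinks and $\varphi'^2/(1+\varphi'^2)\le\frac12$ elsewhere. This function
has no point of continuity, so it is not of first class. Thus even $\bar\kappa$
may be unattainable in a one dimensional Lipschitz submodel of a normal family.
\end{Exa}

\begin{Exa}
Let $\cP$ consist of the positively asymmetric laws on~$\R$ with Lebesgue
densities, that is, $P(x,\infty)\ge P(-\infty,-x)$ for all $x\ge0$. This model
is complete and convex. Let $T(P)=P(-\infty,0)$.

Given $P_0\in\cP$, move its mass beyond $R$ and~$-R$ uniformly to $[R,R+1]$ and
$[-R-1,-R]$, respectively. Then mix in, with weight~$\eps$, the uniform law on
$\{R+1\le|x|\le R+2\}$. The laws~$P$ so obtained are dense in~$\cP$.

For such a~$P$, put $w(x)=\sign(x)\,\Jc(|x|>R+1)$. Then $Pw=0$, while $Qw\ge0$
on~$\cP$. By~\eqref{e.mean}, every tangent~$g$ at~$P$ satisfies
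$\int wg\,dP\ge0$. Hence $\int\tilde\kappa_Pw\,dP\ge0$. On the other hand, the
path $(1+sw)\,dP$ lies in~$\cP$ and has tangent~$w$, and along it $T$ has
derivative $-\eps/2$. By Proposition~\ref{p.cover}(b), no $\sqrt n$-consistent
estimator has influence curve $\tilde\kappa_P$ at all these~$P$.
\end{Exa}

\section{Appendix}

\subsection{Estimation Under Entropy Bounds}

The following lemma is a version of results of Le~Cam~(1973) and
Birg\'e~(2006). We include a proof by their method.

\begin{Lem}\label{l.est}
Let $\cP$ be any dominated model.

{\rm(a)} If $\cP$ is a countable union of finite dimensional sets, then
some $(\hat P_n)$ satisfies~\eqref{e.rootn}.

{\rm(b)} Let $\beta>0$. If, for every $\eps>0$, $\cP$ is a countable union of
sets with $D_\beta\le\eps$, then some $(\hat P_n)$ satisfies
$h(\hat P_n,P)=o_{P^n}(n^{-1/(2+2\beta)})$ for every $P\in\cP$.
\end{Lem}

\begin{proof}
List the sets as $A_1,A_2,\ldots$, with $D_\beta(A_k)\le d_k\in(0,\infty)$ and
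$\beta=0$ in case~(a). In case~(b), list the covers for all $\eps=1/l$
together, so that each $P$ lies in sets~$A_k$ with arbitrarily small~$d_k$. Put
\[
  \rho_k=\max\bigl\{(960\,d_k/n)^{1/(2+2\beta)},\ (960/n)^{1/2}\bigr\}.
\]
Both assertions follow if, for $P\in A_k$, $n\ge k$, and $y\ge10\rho_k$,
\begin{equation}\label{e.dev}
  P^n\{h(\hat P_n,P)>y+\rho_k\}\le2\exp(k-ny^2/120).
\end{equation}

\emph{Nets.} Put $L=d_k\rho_k^{-2\beta}$, so that $n\rho_k^2\ge480(L+1)$. A
subset of~$A_k$ of diameter at most~$4r$ is covered by $N(A_k,r)$ sets of
diameter at most~$2r$. By induction, a subset of diameter at most
$2^{j+2}\rho_k$, $j\ge0$, contains at most $e^{(j+1)L}$ points with mutual
distances above~$\rho_k$. Let $G_k$ be a maximal subset of~$A_k$ with mutual
distances above~$\rho_k$. It is finite. Given any~$Q$, at most one point
of~$G_k$ is within $\rho_k/2$ of~$Q$. Grouping the others according to
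$2^{j-1}\rho_k<h\le2^j\rho_k$, we get
\begin{equation}\label{e.sum}
  \sum_{Q'\in G_k}e^{-nh^2(Q,Q')/120}
  \le1+\sum_{j\ge0}e^{(j+1)L-4^j(L+1)}\le2 .
\end{equation}

\emph{Tests.} Given $Q$ and $Q'$, put $f=(q'-q)/(q'+q)$, with $0/0=0$, and
\[
  W(Q,Q')=\frac1{10}\sum_{i=1}^n\Bigl(f(x_i)-\frac{Qf+Q'f}2\Bigr)=-W(Q',Q).
\]
Here $|f|\le1$, and $\chi:=Q'f-Qf=\|f\|_Q^2+\|f\|_{Q'}^2\ge h^2(Q,Q')$. Suppose
$h(P,Q)\le h(Q,Q')/10$. Then $\|f\|_P\le1.1\sqrt\chi$ by~\eqref{e.norm}, and
$|Pf-Qf|\le h(P,Q)(\|f\|_P+\|f\|_Q)\le0.21\chi$. Since $e^z\le1+z+z^2$ for
$|z|\le1$,
\begin{equation}\label{e.test}
  \int e^{W(Q,Q')}\,dP^n\le e^{n(-0.029+0.0121)\chi}\le e^{-nh^2(Q,Q')/60}.
\end{equation}

\emph{Selection.} The candidates are the pairs $(k,Q)$ with $k\le n$ and
$Q\in G_k$. Say that $(k',Q')$ beats $(k,Q)$ if $W(Q,Q')\ge k'-k$. Let $R(k,Q)$
be the largest $h(Q,Q')$ among the candidates that beat $(k,Q)$. Let
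$(\hat k,\hat P_n)$ minimize~$R$. Of any two candidates one beats the other, so
$h(\hat P_n,Q)\le R(k,Q)$ for every candidate.

For $P\in A_k$ choose $Q\in G_k$ with $h(P,Q)\le\rho_k$. By Markov's
inequality, \eqref{e.test}, and~\eqref{e.sum},
\[
  P^n\{R(k,Q)>y\}
  \le\sum_{k'}e^{k-k'}\sum_{\substack{Q'\in G_{k'}\\ h(Q,Q')>y}}
     e^{-nh^2(Q,Q')/60}
  \le2e^{k-ny^2/120}.
\]
This proves~\eqref{e.dev}.
\end{proof}

\subsection{Selection From a Closed Cover}\label{ss.sel}

Estimators of~$P$ are measurable maps into~$\cP$. We may replace $\hat P_n$ by
the first element of a fixed dense sequence that lies within $1/n$ of it. This
affects none of the rates above. So we assume that $\hat P_n$ takes countably
many values.

\begin{Lem}\label{l.sel}
Suppose $h(\hat P_n,P)=o_{P^n}(n^{-1/4})$ for every $P\in\cP$, and let $(F_k)$
be a closed cover. There are functions $\hat k$ and $\hat Q\in F_{\hat k}$
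of~$\hat P_n$ such that, for every~$P$, with $P^n$-probability tending to one,
\[
  \hat k=\min\{k:P\in F_k\},\qquad h(\hat Q,P)\le2h(\hat P_n,P)+1/n .
\]
\end{Lem}

\begin{proof}
Let $\hat k$ be the least~$k$ with $h(\hat P_n,F_k)\le n^{-1/4}$. Choose
$\hat Q\in F_{\hat k}$ with
$h(\hat P_n,\hat Q)\le h(\hat P_n,F_{\hat k})+1/n$. Let $F_{k_0}$ be the first
set that contains~$P$. The finitely many earlier sets are closed, hence at
positive distance from~$P$. So $\hat k=k_0$ with probability tending to one. On
this event $h(\hat P_n,F_{\hat k})\le h(\hat P_n,P)$, and the triangle
inequality gives the bound.
\end{proof}

\end{document}
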